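# Imitation, Memory and the Speed at which Regret Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of an infinite population choose repeatedly between two actions, and after each round each observes the action and payoff of one other member. The equilibrium minimax regret rules of Schlag (2004) have a single round of memory and maximal regret of order $1/n$ in round $n$. We ask how much can be gained by remembering more. Among symmetric rules with unrestricted memory the best order is exactly $\lambda^n$, where $\lambda$ solves $E|\pm\lambda\pm\lambda^2\pm\cdots|=1$. No rule, symmetric or not, has maximal regret below $0.756^n/80$. Myopic individuals come close to these limits. If one bit is added to their memory, symmetric linear equilibria exist, and each has maximal regret of exact order $((\sqrt{17}-1)/4)^n$, roughly $0.781^n$. In these equilibria imitation eventually ignores payoffs.

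## 1 Introduction

Simple rules can lead a population to the best action. This paper measures how much time is lost by keeping them simple.

We use the model of Schlag (1998, 2004). Individuals in an infinite population face the same unknown two-armed bandit, and between rounds each sees the action and payoff of one random other. Schlag (2004) lets each individual minimize maximal regret in the coming round, given the behavior of the others and given that only the last round is remembered. The symmetric linear rules he selects are imitative from round three on. Their maximal regret in round $n$ is of order $1/n$ (Remark 2 below). He points out in his Remark 4 that longer memory would change behavior, but does not determine what it would achieve.

We obtain three results.

(i) Suppose that memory is unrestricted and that the rule is symmetric, so it makes no use of the labels of the actions. Then the smallest attainable maximal regret is of exact order $\lambda^n$. Here $\lambda$ is the number for which $\pm\lambda\pm\lambda^2\pm\cdots$, with independent fair signs, has expected absolute value one (Proposition 4).

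(ii) Without any restriction on the rule, maximal regret is at least $\kappa^{-n}/80$, where $\kappa=\log_2(5/2)$ (Proposition 6).

(iii) Suppose that, in addition to the last round, an individual remembers only whether her action coincided with the observed action in the round before. Within this class of rules there is a symmetric linear equilibrium, and every such equilibrium has maximal regret of exact order $\rho^{-n}$, where $\rho=(1+\sqrt{17})/4$ (Proposition 9).

The first two results disregard incentives. Since $\ln\rho/\ln\kappa>0.88$, the third shows that myopic individuals with one extra bit reach more than 88 percent of any exponent that a planner could reach with unlimited memory.

Why does one bit matter so much? With a single round of memory, own and observed action are equally informative. When they differ they cancel, and only the payoffs are left. Payoffs say little in the problems that generate maximal regret in late rounds, as the two means are then close. The extra bit tells an individual whether her own action is more or less reliable than the observed one. A small majority for the best action can then grow geometrically.

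The idea that popularity conveys information is central to Ellison and Fudenberg (1995) and Banerjee and Fudenberg (2004). Geometric amplification of a small bias goes back to Moore and Shannon (1956) and Valiant (1984). Voters with two levels of confidence, similar to those who emerge in (iii), are postulated by Volovik and Redner (2012). What we add are the best possible rate for symmetric rules, a nearby bound for all rules, and the derivation of fast learning from equilibrium.

Harel et al. (2021), Huang et al. (2024) and Liu (2026) study the speed of learning of Bayesian agents in a fixed network. Their rates depend on a known signal distribution. Our individuals meet someone new in each round, and our rates concern the worst case over all payoff distributions.

Two inequalities drive the proofs. The first bounds the accuracy of a weighted vote from both sides. Kontorovich (2024) and Smirnov (2026) determine this accuracy up to constant factors. That is not enough here, since a constant lost in each round changes the rate. The second is a sharp inequality for the binary entropy. The idea of bounding amplification by comparing derivatives with entropy is due to Boppana (1985; see also 2023), who applied it to Boolean formulas.

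Section 2 contains the model. Sections 3 and 4 treat symmetric and arbitrary rules, and Section 5 treats equilibrium. Section 6 lists what remains open. The entropy inequality is proved in the appendix.

## 2 Decision Problems, Rules and Regret

A *decision-problem* $\psi$ assigns to each of the actions $A$ and $B$ a payoff distribution on $[0,1]$. The means are $\pi_A$ and $\pi_B$, and $\Delta=\pi_A-\pi_B$. Payoffs are drawn independently across individuals and rounds. For $t\in[-1,1]$ let $\psi_t$ be the problem with payoffs in $\{0,1\}$ and with $\pi_A=(1+t)/2$ and $\pi_B=(1-t)/2$.

The observation of an individual in a round is $(C,x,C',y)$, consisting of her own action and payoff and those of the person she samples. A *rule* $f$ assigns a mixed action to each finite history of observations. It is *symmetric* if it is invariant under interchanging $A$ and $B$. It is *linear* if choice probabilities are affine in each payoff separately. It is *imitative* in round $n+1$ if the own action is repeated whenever $C=C'$ in round $n$.

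All individuals use the same rule. Let $q_n=q_n(\psi)$ be the probability of choosing $A$ in round $n$, and let $b_n=2q_n-1$. As the population is infinite, the action observed in round $n$ equals $A$ with probability $q_n$, independently of the observer's history and of her own action and payoff. *Regret* in round $n$ (Schlag's interim-regret) equals $\Delta(1-q_n)$ if $\Delta\ge0$ and $|\Delta|q_n$ otherwise. Its supremum over all $\psi$ is the *maximal regret* $V_n$. We say that $V_n$ is of *exact order* $a_n$ if $V_n/a_n$ stays between two positive constants.

**Lemma 1** *(i) If $c\ge1$ and $b_n(\psi_t)-b_n(\psi_{-t})\le 2ct$ for all $t\in[0,\frac12]$, then $V_n\ge 1/(8c)$.*

*(ii) If $f$ is symmetric, $c>0$ and $b_n(\psi)\ge\tanh(c\Delta)$ whenever $\Delta>0$, then $V_n\le 1/(5c)$.*

**Proof.** In (i), average regret over $\psi_t$ and $\psi_{-t}$ is at least $t(1-ct)/2$. Take $t=1/(2c)$. In (ii), regret is at most $|\Delta| e^{-2c|\Delta|}\le1/(2ec)$. ■

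The lower bounds use the following representation. Identify $A$ with $+1$ and $B$ with $-1$, and let $Y_m$ be the action observed in round $m$. Under $\psi_t$, a payoff $x$ of action $C$ yields the *signal* $C(2x-1)$, which has mean $t$ whichever action $C$ is. So the history before round $n$ can be generated from private randomization and a vector $Z_n$ of independent signs. This vector consists of $Y_1,\dots,Y_{n-1}$, with means $b_1,\dots,b_{n-1}$, and of $2(n-1)$ signals. Hence
$$q_n(\psi_t)=E\,g_n(Z_n)\tag{1}$$
for a $[0,1]$-valued function $g_n$ that does not depend on $t$. By induction, $q_n(\psi_t)$ is a polynomial in $t$. If $f$ is symmetric then $2g_n-1$ is an odd function.

Now fix what individuals can remember. A rule *attains equilibrium minimax regret* if, for each $n$, given that all have followed it before round $n$, no other function of what is remembered yields lower maximal regret in round $n$. Deviations need not be symmetric or linear.

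We use Proposition 3 of Schlag (2004), which he proves round by round. Suppose that only the last observation is remembered. Then a symmetric linear rule meets the equilibrium requirement in rounds $1,\dots,n$ if and only if the following hold in these rounds.

* (S1) In round one each action has probability $\frac12$.
* (S2) If $C\ne C'$ and $\{x,y\}=\{0,1\}$, the action that yielded $1$ is chosen next.
* (S3) If $C=C'$ in round one, the probability of repeating $C$ is $0$ after payoffs $(0,0)$ and $1$ after $(1,1)$. The probabilities after $(0,1)$ and $(1,0)$ sum to $1$.
* (S4) The rule is imitative from round three on.

Such rules yield $b_2=\Delta$ and $q_{n+1}=q_n+q_n(1-q_n)\Delta$ for $n\ge2$.

**Remark 2** *(Benchmark)* For these rules $b_{n+1}=b_n+(1-b_n^2)\Delta/2$. Since $\tanh(\theta+s)\le\tanh\theta+(1-\tanh^2\theta)s$ for $\theta,s\ge0$, induction gives $\tanh(n\Delta/2)\le b_n\le n\Delta/2$ for $\Delta>0$ and $n\ge2$. By Lemma 1, $1/(4n)\le V_n\le 2/(5n)$.

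## 3 Symmetric Rules

### 3.1 Preliminaries

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs and put
$$N(a_1,a_2,\dots)=E\Big|\sum_i a_i\varepsilon_i\Big|.$$
This is a norm. It is nondecreasing in each $|a_i|$ and is bounded by the Euclidean norm. We show that it controls the accuracy of a vote from both sides. Set $\operatorname{sign}0=0$.

**Lemma 3** *Let $X_1,\dots,X_k$ be independent signs with means $u_1,\dots,u_k$.*

*(i) If $g:\{-1,1\}^k\to[-1,1]$ is odd, then $|E\,g(X)|\le N(u)$.*

*(ii) If $a_i\ge0$ and $u_i\ge\tanh a_i$ for all $i$, then $E\operatorname{sign}\left(\sum_i a_iX_i\right)\ge\tanh N(a)$.*

Part (i) with the Euclidean norm in place of $N$ is Theorem 3 of Kontorovich (2024).

**Proof.** (i) By changing signs and by continuity we may assume $0\le u_i<1$. Let $\zeta$ be an independent fair sign, let $M_0=0$ and let $M_i=E[\zeta\mid \zeta X_1,\dots,\zeta X_i]$. Then
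$$|E\,g(X)|=|E[\zeta g(\zeta X)]|\le E|M_k|.$$
By Bayes' rule, given $M_{i-1}=m$, the variable $M_i$ equals $(m\pm u_i)/(1\pm u_im)$ with probability $(1\pm u_im)/2$. We claim that
$$2E[F(M_i)\mid M_{i-1}=m]\le F(m+u_i)+F(m-u_i)\tag{2}$$
for every even, convex, piecewise linear $F$.

Such a function is a constant plus a nonnegative combination of functions $\max\{|z|,c\}$ with $c\ge0$, so it suffices to consider these. If $c\ge1$, the left side equals $2c$ and (2) holds. Let $c<1$ and, by symmetry, $m\ge0$. The left side equals
$$\max\{m+u_i,\;c(1+u_im)\}+\max\{|m-u_i|,\;c(1-u_im)\}.$$
Of the four possible sums, one is $m+u_i+|m-u_i|$ and one is $2c$. The other two are at most $m+u_i+c$, because $u_im+|m-u_i|\le m+u_i$. None exceeds the right side, which proves (2).

Apply (2) to $F_i(z)=E|z+\sum_{j>i}u_j\varepsilon_j|$. This gives $EF_i(M_i)\le EF_{i-1}(M_{i-1})$, and so $E|M_k|\le F_0(0)=N(u)$.

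(ii) By monotonicity we may assume $u_i=\tanh a_i$. Let $S_i=\sum_{j\le i}a_j\varepsilon_j$ and $S=S_k$. The law of $X$ has density $e^S/Ee^S$ with respect to that of $\varepsilon$. The expectation in question therefore equals $E\sinh|S|/E\cosh|S|$, and the claim is equivalent to
$$E\sinh\big(|S|-N(a)\big)\ge0.\tag{3}$$

The function $G_i(z)=E|z+\sum_{j>i}a_j\varepsilon_j|-N(a)$ is even and convex. Hence $\delta_i(z)=\frac12\big(G_i(z+a_i)-G_i(z-a_i)\big)$ is odd and nondecreasing. From $G_i(S_i)=G_{i-1}(S_{i-1})+\varepsilon_i\delta_i(S_{i-1})$ we get
$$E\sinh G_i(S_i)=E\big[\sinh G_{i-1}(S_{i-1})\cosh\delta_i(S_{i-1})\big]\ge E\sinh G_{i-1}(S_{i-1})\cdot E\cosh\delta_i(S_{i-1}).$$
The inequality holds because both factors are nondecreasing functions of $|S_{i-1}|$. As $G_0(0)=0$, induction gives $E\sinh G_k(S_k)\ge0$, which is (3). ■

### 3.2 The Best Rate

The function $s\mapsto N(s,s^2,\dots)=sN(1,s,\dots)$ is continuous and strictly increasing on $(0,1)$. Its limits are $0$ and $\infty$. So there is a unique $\lambda\in(0,1)$ with
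$$N(\lambda,\lambda^2,\lambda^3,\dots)=1.$$
Remark 10 shows that $0.756<\lambda<0.781$.

Define the *discounted majority rule* as follows. In round one, toss a fair coin. In round two, repeat the own action with probability equal to the own payoff. In round $n\ge3$, choose the action given by the sign of $\sum_{k=1}^{n-2}\lambda^kY_{n-k}$, tossing a fair coin if the sum is zero. This rule is symmetric and linear.

**Proposition 4** *There are constants $c,K>0$ such that for all $n$:*

*(a) every symmetric rule has $V_n\ge c\lambda^n$;*

*(b) the discounted majority rule has $V_n\le K\lambda^n$.*

Under the discounted majority rule an individual looks at only one payoff in her life. So all other payoffs together, and the freedom to experiment, can reduce maximal regret by at most a constant factor.

**Proof.** (a) Consider $\psi_t$ with $t\ge0$. By (1), Lemma 3(i) and the triangle inequality,
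$$|b_n|\le N(b_{n-1},\dots,b_1)+t\sqrt{2(n-1)}.$$
Let $K_n=\sum_{m\le n}\lambda^m\sqrt{2(m-1)}$. If $|b_m|\le K_mt\lambda^{-m}$ for all $m<n$, then
$$N(b_{n-1},\dots,b_1)\le K_{n-1}t\lambda^{-n}N(\lambda,\dots,\lambda^{n-1})\le K_{n-1}t\lambda^{-n},$$
and so $|b_n|\le K_nt\lambda^{-n}$. As $b_1=0$, this holds for all $n$. The sequence $K_n$ is bounded and $b_n(\psi_{-t})=-b_n(\psi_t)$, so Lemma 1(i) applies.

(b) Let $a_j=N(\lambda,\dots,\lambda^j)$. Then $\lambda\le a_j\le1$ and $1-a_j\le\lambda^{j+1}/(1-\lambda)$. Hence $c_n=\prod_{j=1}^{n-2}a_j$ is nonincreasing and has a positive limit. We claim that
$$b_n\ge\tanh(c_n\Delta\lambda^{2-n})\quad\text{for }\Delta>0\text{ and }n\ge2.$$
This holds for $n=2$ because $b_2=\Delta$. If it holds before round $n$, then $b_{n-k}\ge\tanh(w\lambda^k)$ for $1\le k\le n-2$, where $w=c_{n-1}\Delta\lambda^{2-n}$. Lemma 3(ii) gives $b_n\ge\tanh(wa_{n-2})$, which is the claim. Now apply Lemma 1(ii). ■

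## 4 Arbitrary Rules

A rule that uses labels can make one action rare, and so make observing it very informative. Lemma 3 then no longer applies. We use instead the binary entropy $h(p)=-p\log_2p-(1-p)\log_2(1-p)$. Let $\kappa=\log_2(5/2)=1.3219\ldots$

**Lemma 5** *For all $p,u,v\in[0,1]$,*
$$p\,h(u)+(1-p)\,h(v)+|u-v|\,h(p)\le\kappa\,h\big(pu+(1-p)v\big).$$
*Equality holds at $(p,u,v)=(\frac12,\frac45,\frac15)$.*

The proof is in the appendix.

**Proposition 6** *Every rule has $V_n\ge\kappa^{-n}/80$ for all $n$.*

The proof uses only (1). It therefore also bounds average regret when individuals draw their rules independently from an arbitrary distribution. Assigning different tasks to different shares of the population does not avoid the bound.

**Proof.** Consider $\psi_t$ with $|t|\le\frac12$, and let primes denote derivatives in $t$. Say that a vector $Z$ of independent signs *has sensitivity $c$* if
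$$|(E\,g(Z))'|\le c\,h(E\,g(Z))$$
for all such $t$ and all $[0,1]$-valued $g$ that do not depend on $t$.

Suppose that $Z$ has sensitivity $c$. Append an independent sign that equals $+1$ with probability $p=p(t)$. For a function of the longer vector, let $u$ and $v$ be its expectations when the new sign is fixed at $+1$ and at $-1$. Its overall expectation $m=pu+(1-p)v$ satisfies
$$|m'|\le c\big(p\,h(u)+(1-p)h(v)\big)+|p'|\,|u-v|.$$
There are two cases of interest.

* If $|p'|\le c\,h(p)$, the longer vector has sensitivity $\kappa c$ by Lemma 5.
* If the new sign is a signal, then $p'=\frac12$ and $\frac14\le p\le\frac34$. So $h(m)\ge2\min\{m,1-m\}\ge|u-v|/2$. By concavity of $h$, the longer vector has sensitivity $c+1$.

The empty vector $Z_1$ has sensitivity $c_1=0$. If $Z_n$ has sensitivity $c_n$, then $|q_n'|\le c_nh(q_n)$ by (1). Appending first $Y_n$ and then two signals shows that $Z_{n+1}$ has sensitivity $c_{n+1}=\kappa c_n+2$. Thus
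$$|b_n'|\le2c_n\le \frac{4\kappa^{n-1}}{\kappa-1}\le10\kappa^n,$$
and Lemma 1(i) completes the proof. ■

## 5 Equilibrium Minimax Regret with One More Bit

### 5.1 Preliminaries

Call an individual *confirmed* in round $n\ge2$ if her own action and the action she observed coincided in round $n-1$. A *one-bit rule* bases the choice in round $n+1$ on the observation in round $n$ and, for $n\ge2$, on whether she is confirmed in round $n$.

The *confirmation rule* with parameters $\gamma,\gamma'\in[0,1]$ is the following behavior for a single round. If $C=C'$, repeat $C$. If $C\ne C'$, switch with probability
$$\gamma(1-x)y\ \text{ if confirmed},\qquad 1-\gamma'x(1-y)\ \text{ if not confirmed}.$$

A symmetric linear one-bit rule is *regular up to round* $n\ge3$ if two conditions hold. First, it satisfies (S1)–(S4) in the first three rounds, for each value of the bit. Second, it uses confirmation rules in rounds $4,\dots,n$, where the parameters may vary with the round and equal $1$ in round four. By linearity, play then depends on $\psi$ only through $\pi_A$ and $\pi_B$. If $\Delta=1$, all choose $A$ from round two on.

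Let $0<\Delta<1$ and $\beta=\pi_B(1-\pi_A)$. Then $\pi_A(1-\pi_B)=\beta+\Delta$ and $2\beta+\Delta\le1$. For given $\Delta$, the number $\beta$ ranges over $[0,(1-\Delta)^2/4]$ and is largest at $\psi_\Delta$. Define $k_m$ by
$$q_{m+1}=q_m+q_m(1-q_m)k_m,$$
so that $k_2=\Delta$.

Behavior in round $m\ge3$ is imitative. So the shares of confirmed individuals among those choosing $A$ and among those choosing $B$ in round $m$ are
$$\sigma_A=\frac{q_{m-1}^2}{q_m},\qquad\sigma_B=\frac{(1-q_{m-1})^2}{1-q_m}.$$
Put $d_m=\sigma_A-\sigma_B$. Then
$$d_{m+1}=\frac{q_m}{1+(1-q_m)k_m}-\frac{1-q_m}{1-q_mk_m}=\frac{b_m-\frac12k_m(1+b_m^2)}{1-b_mk_m-q_m(1-q_m)k_m^2}.\tag{4}$$
The middle expression is decreasing in $k_m\in[0,1]$ and equals $b_m$ at $k_m=0$.

Under imitative behavior, $k_m$ is the probability that a $B$-player switches on observing $A$, minus the probability that an $A$-player switches on observing $B$. If a confirmation rule is used in round $m+1$, this gives
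$$k_m=d_m+\gamma\big(\Delta\sigma_B-\beta d_m\big)+\gamma'\big(\Delta(1-\sigma_A)-\beta d_m\big).\tag{5}$$

The next lemma locates the worst case without any knowledge of the parameters.

**Lemma 7** *Let $f$ be regular up to round $n$ and let $0<\Delta<1$.*

*(i) For $2\le m<n$,*
$$\Delta\le b_m\le b_{m+1}<1,\qquad 0\le k_m\le b_m+\Delta(1-b_m),\qquad 0<d_{m+1}\le b_m.$$
*For $3\le m<n$, also $k_m\ge d_m/2$.*

*(ii) $q_n(\psi)\ge q_n(\psi_\Delta)$.*

**Proof.** (i) Suppose that $\Delta\le b_m<1$ and $0\le k_m\le b_m+\Delta(1-b_m)$, as is true for $m=2$. Then $b_m\le b_{m+1}<1$, and
$$1-k_m\ge(1-b_m)^2>1-\frac{2b_m}{1+b_m^2}.$$
So (4) gives $0<d_{m+1}\le b_m$. If $m+1<n$, then (5) and $\beta\le\frac14$ give
$$d_{m+1}/2\le k_{m+1}\le d_{m+1}+\Delta(1-d_{m+1})\le b_{m+1}+\Delta(1-b_{m+1}).$$
This completes the induction.

(ii) Fix $\Delta$. For $3\le m<n$ write $p=q_{m-1}$, $q=q_m$ and $\tau=1-\beta(\gamma+\gamma')\in[\Delta,1]$. By (5), $q_{m+1}=G(p,q,\beta)$, where
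$$G=q+\tau\big(p^2(1-q)-(1-p)^2q\big)+\Delta\gamma(1-p)^2q+\Delta\gamma'(q-p^2)(1-q).$$
Along the path of play $p^2\le q\le1-(1-p)^2$, and the partial derivatives satisfy
$$\begin{aligned}
G_\beta&=-(\gamma+\gamma')q(1-q)d_m\le0,\\
G_p&=2p(1-q)(\tau-\Delta\gamma')+2(1-p)q(\tau-\Delta\gamma)\ge0,\\
G_q&\ge2p(1-p)-(q-p^2)=1-(1-p)^2-q\ge0.
\end{aligned}$$
Neither $q_2$ nor $q_3$ depends on $\beta$. By the chain rule and induction, $q_n$ is nonincreasing in $\beta$. ■

On payoffs in $\{0,1\}$, a symmetric one-bit rule for round $n+1$ consists of 16 switching probabilities. There is one for each *situation*, which specifies the bit, whether $C=C'$, and the pair $(x,y)$. The probability $q_{n+1}$ is affine in them. The coefficient of each is the mass of $B$-players in that situation minus the mass of $A$-players in it. We say that *switching is better* if this coefficient is positive, and that *staying is better* if it is negative.

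**Lemma 8** *Let $f$ be regular up to round $n$, and consider the choice in round $n+1$ under $\psi_t$ with $0<t<1$.*

*(i) If $C=C'$, staying is better.*

*(ii) If $C\ne C'$, staying is better for a confirmed individual with $x\ge y$, and switching is better for an unconfirmed individual with $x\le y$.*

*(iii) If $n=3$, $C\ne C'$ and $x\ne y$, it is better to choose the action that yielded $1$.*

**Proof.** Let $\omega=(1+t)/(1-t)$ and $O_m=q_m/(1-q_m)$, so $O_2=\omega$. In each situation we compute the ratio of the mass of $A$-players to that of $B$-players. Both masses are positive.

(i) The ratio is at least $R\,O_n\,\omega^{-2}$, where $R$ is the ratio among all individuals with the given value of the bit. For the confirmed, $R=O_{n-1}^2$. For the unconfirmed, $R=(1+k_{n-1})/(1-k_{n-1})$.

If $n=3$, then $R\ge\omega$ and $O_3>\omega$, so the ratio exceeds one. If $n\ge4$, then $R\ge1$ and $O_n\ge O_4$, so it suffices to show $O_4>\omega^2$. We have $k_2=t$, and (5) with $\gamma=\gamma'=1$ gives $k_3=t+d_3(1-2\beta-t)\ge t$. For $m=2,3$, using $q_m\ge(1+t)/2$,
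$$\frac{O_{m+1}}{O_m}=1+\frac{k_m}{1-q_mk_m}\ge\omega\,\frac{2-t}{2+t}>\sqrt\omega.$$
The last step holds because $(1+t)(2-t)^2-(1-t)(2+t)^2=2t^3>0$.

(ii) The ratios for the confirmed and for the unconfirmed are
$$\frac{\sigma_A}{\sigma_B}\,\omega^{2(x-y)}\qquad\text{and}\qquad\frac{1-\sigma_A}{1-\sigma_B}\,\omega^{2(x-y)}.$$
By Lemma 7, $\sigma_A>\sigma_B$.

(iii) For $n=3$ we have $1<\sigma_A/\sigma_B=\omega^2/O_3<\omega^2$. Hence also $(1-\sigma_A)/(1-\sigma_B)=\omega/O_3>1/\omega$. Insert these bounds in the two ratios. ■

### 5.2 Equilibria

Let $\rho=(1+\sqrt{17})/4=1.2807\ldots$, the positive root of $\rho^2=\rho/2+1$.

**Proposition 9** *Suppose that individuals are restricted to one-bit rules.*

*(a) Some symmetric linear rule attains equilibrium minimax regret. Every such rule is regular up to every round $n\ge3$, and so is imitative from round three on.*

*(b) Every such rule has $\gamma=\gamma'=0$ in all sufficiently late rounds.*

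*(c) Under every such rule, $V_n$ is of exact order $\rho^{-n}$.*

By (b), an experienced individual switches exactly when she has met disagreement twice in a row. She still sees two payoffs in each round but chooses to disregard them. With a single round of memory, in contrast, (S2) requires her to respond to payoffs forever.

Following Savage (1951) and Schlag (2004), we use a zero-sum game against nature. Lemmas 7 and 8 spare us from computing nature's strategy.

**Proof.** (a) The bit plays no role in the first two rounds, so there the equilibrium requirement is (S1)–(S3). Under these conditions the two actions in round one coincide with probability $\frac12$. Whether or not they do, the individual chooses $A$ in round two with probability $(1+\Delta)/2$. So in every decision-problem the bit in round two is a fair coin, independent of the observation in round two.

A one-bit rule for round three thus performs like the average of its two branches, which is a rule with a single round of memory. Conditions (S2) and (S4) prescribe probabilities $0$ and $1$, so they hold for the average exactly when they hold for both branches. Hence a symmetric linear rule meets the equilibrium requirement in the first three rounds if and only if it is regular up to round three.

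Now let $f$ be regular up to round $n\ge3$. Consider the game in which the individual chooses the 16 switching probabilities, nature chooses $t\in[0,1]$, and the individual pays $t(1-q_{n+1}(\psi_t))$. The payment is continuous, and it is affine in the individual's choice. So there is a saddle point $(g^*,\mu)$, where $\mu$ is a distribution of $t$. The value $v$ is positive, because at $t=\frac12$ each situation contains both $A$-players and $B$-players.

At $t=0$ the payment is zero. At $t=1$ only one situation occurs, it has $C=C'$, and staying gives payment zero. Hence $\mu$ puts positive mass on $(0,1)$. By Lemma 8, the linear extension of any best reply to $\mu$ is a confirmation rule, with $\gamma=\gamma'=1$ if $n=3$.

This applies in particular to $g^*$. By Lemma 7(ii) and symmetry, its maximal regret over all decision-problems is attained on the problems $\psi_t$, and so equals $v$. Take any other one-bit rule for round $n+1$, symmetric or not. Its average regret over $\psi_t$ and $\psi_{-t}$ equals the regret of its symmetrization under $\psi_t$. Integrating with respect to $\mu$ shows that its maximal regret is at least $v$. So $g^*$ meets the equilibrium requirement in round $n+1$.

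Conversely, a symmetric linear rule that meets the requirement has regret at most $v$ under each $\psi_t$. It is therefore a best reply to $\mu$, and so is regular up to round $n+1$. This proves (a) by induction. We also record that
$$\text{regret in round } n+1 \text{ under }\psi_t\text{ equals }V_{n+1}\text{ for }\mu\text{-almost all }t.\tag{6}$$

(b) Fix such a rule and consider the problems $\psi_t$ with $t\ge0$. For $n\ge3$ put
$$D_n=q_{n-1}^2(1-q_n)-(1-q_{n-1})^2q_n=\tfrac14\big(2b_{n-1}-b_n(1+b_{n-1}^2)\big).$$
For $0<t<1$ we have $D_n=q_n(1-q_n)d_n$. So Lemma 7(i) and continuity give, for all $t\in[0,1]$,
$$b_{n+1}\ge b_n+D_n\ge b_n.\tag{7}$$

*Step 1: for small $t$, payoffs should eventually be ignored.* Let $s_n$ be the derivative of $b_n(\psi_t)$ at $t=0$. Then $s_2=1$, the sequence is nondecreasing, and (7) gives
$$s_{n+1}\ge\tfrac34s_n+\tfrac12s_{n-1}\ge\tfrac54s_{n-1}.$$
So $s_{n_1}>20$ for some $n_1$. As $b_n$ is nondecreasing in $n$, there is $t_0\in(0,\frac1{10}]$ such that $b_n\ge20t$ for all $n\ge n_1$ and $0<t\le t_0$.

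For such $n$ and $t$ write $b=b_n$. Since $t\le b/2$, Lemma 7(i) gives $k_n\le b(3-b)/2$. At this value of $k_n$ the last numerator in (4) equals $b(1-b)(1+2b-b^2)/4$, and the denominator is positive and at most $1-b^2$. Hence $d_{n+1}\ge b/4\ge5t$. As $\beta=(1-t)^2/4>\frac15$, we obtain $\beta d_{n+1}>t$. So the coefficients of $\gamma$ and $\gamma'$ in (5) are both negative whenever $m>n_1$ and $0<t\le t_0$.

*Step 2: nature eventually chooses small $t$.* Let $t\in[t_0,1]$. By (7), $b_n$ increases to a limit $b\ge t$ with $b(1-b^2)=0$, so $b=1$. By Dini's theorem the convergence is uniform on $[t_0,1]$. Let $z_n=1-q_n$. Once $z_{n-1}\le\frac1{20}$, (7) gives
$$z_{n+1}\le\big(1-\tfrac12q_{n-1}^2\big)z_n+\tfrac12z_{n-1}^2\le0.55\,z_n+0.025\,z_{n-1}.$$
Hence there is a constant $K$ with $z_n\le K(2/3)^n$ on $[t_0,1]$. On the other hand, $V_n\ge\kappa^{-n}/80$ by Proposition 6, and $\kappa<\frac32$. So by (6), in all late rounds $\mu$ is concentrated on $(0,t_0)$. By Step 1, a best reply to $\mu$ then has $\gamma=\gamma'=0$.

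(c) By (b) and (5), there is $n_0\ge3$ such that for all $n\ge n_0$ and all $\psi$ with $0<\Delta<1$,
$$b_{n+1}=b_n+2D_n=b_{n-1}+\tfrac12b_n(1-b_{n-1}^2).\tag{8}$$
Thus $b_{n+1}\le b_{n-1}+b_n/2$. Both $b_{n_0-1}(\psi_t)$ and $b_{n_0}(\psi_t)$ are polynomials that vanish at $t=0$. So $b_n(\psi_t)\le K't\rho^n$ for some constant $K'$, and Lemma 1(i) gives the lower bound.

For the upper bound put $\theta_n=\operatorname{artanh}b_n$. The inequality $d_n>0$ says that $\theta_n<2\theta_{n-1}$. So a vote with weights $(\theta_{n-1},\theta_{n-1},\theta_n)$ is a simple majority vote. The right side of (8) is the mean of the majority of three independent signs with means $b_{n-1},b_{n-1},b_n$. Lemma 3(ii) therefore gives
$$\theta_{n+1}\ge N(\theta_{n-1},\theta_{n-1},\theta_n)=\theta_{n-1}+\tfrac12\theta_n.$$
Since $\theta_{n_0-1},\theta_{n_0}\ge\Delta$, we obtain $\theta_n\ge\Delta\rho^{n-n_0}$ for $n\ge n_0$. Now apply Lemma 1(ii). ■

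**Remark 10** *(Comparison)* The three rates satisfy
$$0.756<1/\kappa\le\lambda<1/\rho<0.781.$$
The second inequality follows from Propositions 4(b) and 6. For the third, let $s=1/\rho$ and $S=\sum_{k\ge1} s^k\varepsilon_k$. Let $g$ be the common value of the first pair $(\varepsilon_{2j-1},\varepsilon_{2j})$ whose entries agree. Then
$$E[gS]=\sum_{j\ge1}2^{-j}(s^{2j-1}+s^{2j})=\frac{s+s^2}{2-s^2}=1.$$
Since $s+s^2<s^3/(1-s)$, we have $gS<0$ with positive probability. So $E|S|>1$, which means $\lambda<s$.

## 6 Conclusion and Outlook

The slow decline of regret under Schlag's rules does not survive the addition of one bit of memory. Individuals remain myopic and they still imitate, but maximal regret now falls geometrically. No further increase in memory, and no coordination by a planner, can raise the exponent by as much as 13 percent.

Two questions remain open. For rules that use the labels of the actions we have only located the best rate between $1/\kappa$ and $\lambda$. We have also not determined equilibrium behavior under unrestricted memory, and we do not claim that the discounted majority rule is an equilibrium. Propositions 4(a) and 6 bound what such an equilibrium could achieve.

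Finally, the geometric rates rely on the population being infinite, so that an arbitrarily small majority is not lost to sampling noise.

## A Appendix: Proof of Lemma 5

**Entropy as a function of variance.** Define $H$ on $[0,1]$ by $H(4p(1-p))=h(p)$. Then $H(0)=0$ and $H(1)=1$. For $x=1-b^2$, the power series of the entropy reads
$$H(x)\ln2=\sum_{j\ge1}\frac{1-b^{2j}}{2j(2j-1)}.$$
We have $\sum_{j>k}\frac1{2j(2j-1)}=\int_0^1\frac{w^{2k}}{1+w}\,dw$. So dividing the series by $1-b^2$, and separately differentiating it, gives
$$\frac{H(x)}x\ln2=\int_0^1\frac{dw}{(1+w)(1-b^2w^2)},\qquad H'(x)\ln2=\frac12\int_0^1\frac{dw}{1-b^2w^2}.$$
Since $1-b^2w^2=1-w^2+xw^2$, the function $H$ is increasing and concave, and $H(x)/x$ is convex.

Let $\eta(x)=xH'(x)/H(x)$ be the elasticity of $H$. Then $1/(2\eta)$ is the mean of $1/(1+w)$ under the density on $[0,1]$ proportional to $1/(1-b^2w^2)$. This density increases with $b\ge0$ in the likelihood ratio order. Hence $\eta$ is nonincreasing in $x$, and $\eta\ge\eta(1)=1/(2\ln2)>\frac12$. It follows that
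$$H(x)/\sqrt x\ \text{ is increasing},\qquad H(sx)\le H(s)H(x)\ \text{ for } s,x\in[0,1].\tag{9}$$
For the second statement, note that $\ln\big(H(x)/H(sx)\big)=\int_s^1\eta(wx)\,dw/w$ is smallest at $x=1$.

**An auxiliary function.** For $s\in[0,1]$ let
$$L(s)=\max_{r\in[0,1]}\big(r\sqrt s-1+H(1-r^2)\big)=\log_2\cosh(\sqrt s\ln2).$$
The equality is the identity $\max_p\{(2p-1)a+h(p)\}=\log_2(2^a+2^{-a})$. In particular $L(1)=\log_2\frac54=\kappa-1$.

By the product formula for $\cosh$, $L(s)$ is a sum of terms $\log_2(1+c_js)$ with $c_j>0$. Each $\ln(1+c_js)/s=\int_0^{c_j}dw/(1+ws)$ is convex in $s$, so $L(s)/s$ is convex. Its limit at $0$ is $(\ln2)/2<\frac65(\kappa-1)$. Therefore
$$L(s)\le(\kappa-1)\,s\,\Big(1+\frac{1-s}5\Big).\tag{10}$$

**The inequality.** Let $m=pu+(1-p)v$. The claim is immediate if $p$ or $m$ lies in $\{0,1\}$, so assume that neither does. Let $X$ and $W$ be $\{0,1\}$-valued with $P(X=1)=p$, $P(W=1\mid X=1)=u$ and $P(W=1\mid X=0)=v$. Put $x=4p(1-p)$ and $y=4m(1-m)$. The absolute correlation of $X$ and $W$ is $r=|u-v|\sqrt{x/y}\in[0,1]$. Their mutual information is $I=h(m)-p\,h(u)-(1-p)h(v)$. We must show that
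$$T:=r\sqrt{y/x}\,H(x)-I\le(\kappa-1)H(y).$$

As $X$ is binary, $4E\operatorname{Var}(W\mid X)=y(1-r^2)$. By concavity of $H$, the conditional entropy of $W$ given $X$ is at most $H(y(1-r^2))$. The same argument applies with the roles of $X$ and $W$ reversed. Together with (9), this gives for both $z=x$ and $z=y$
$$I\ge H(z)-H\big(z(1-r^2)\big)\ge H(z)\big(1-H(1-r^2)\big).\tag{11}$$

*Case 1: $x\le y$.* By (9), $\sqrt{y/x}\,H(x)\le H(y)$. So (11) with $z=y$ gives $T\le L(1)H(y)=(\kappa-1)H(y)$.

In the remaining cases put $s=y/x<1$ and use (11) with $z=x$.

*Case 2: $x>y$ and $\eta(x)\ge\frac45$.* By concavity, $I\ge r^2xH'(x)\ge\frac45r^2H(x)$ and $sH(x)\le H(y)$. Thus
$$T\le\big(r\sqrt s-\tfrac45r^2\big)H(x)\le\tfrac5{16}sH(x)\le\tfrac5{16}H(y),$$
and $\frac5{16}<\kappa-1$.

*Case 3: $x>y$ and $\eta(x)<\frac45$.* The convex function $H(z)/z$ lies above its tangent at $x$. Hence
$$H(y)\ge sH(x)\big(1+(1-s)(1-\eta(x))\big)\ge sH(x)\Big(1+\frac{1-s}5\Big).$$
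By (11) and (10), $T\le L(s)H(x)\le(\kappa-1)H(y)$.

Finally, $h(\frac15)+\frac35=\log_2\frac52$, which gives the stated case of equality. ■
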